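# Abruptness without transfer: The learning curves of a gradient-ascent Maximum Entropy learner

Claude

*Autonomous unpublished manuscript*

## Abstract

Which learning curves can a gradual learner produce, if nothing is known about its constraints? This paper answers the question for the gradient-ascent Maximum Entropy phonotactic learner. A curve of response probabilities can be reproduced to arbitrary precision if and only if a certain pair of inequalities can be satisfied, and zero initial weights and binary constraints then always suffice. The main application is a sharp threshold. A learner that starts from zero weights, and is trained uniformly on the legal forms, can stay arbitrarily close to chance in two-alternative forced choice and then improve if the legal forms make up less than $\rho^*\approx4.33\%$ of the candidates. It cannot if they make up more. Whether abruptness is evidence of transfer therefore depends on the density of the pattern being learned.

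## 1 Introduction

A plateau at chance followed by improvement is often read as a sign that the learner tests hypotheses rather than adjusting weights (Ashby et al., 1998; Moreton and Pertsova, 2016). Yet weight-adjusting models can also show plateaus (Elman et al., 1996; Jesney, 2016). To use a learning curve against such a model, one needs to know which curves the model can produce. The answer should not depend on the constraint set, which the experimenter cannot observe.

Moreton (2018) posed this problem for gradient-ascent Maximum Entropy (Goldwater and Johnson, 2003; Jäger, 2007). He showed that with zero initial weights and suitably matched training and test items, the log-odds of a correct two-alternative forced-choice (2AFC) response improve fastest at the first instant. He concluded that abruptness in this learner is due to transfer, that is, to non-zero initial weights. He also noted two gaps. His bound does not exclude U-shaped curves (his footnote 2), and applying it requires assuming that no burst of improvement is too brief to detect (his footnote 5).

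This paper determines what can be observed at finite resolution. There are three main findings.

1. The possible curves of response probabilities have an exact characterization (Theorem 2). Beyond fixing where the curve starts, the initial weights matter only through one number, the learner's initial surprise at the training data.
2. With zero initial weights, a plateau at chance in proportion correct can be followed by improvement when the density of legal forms is below an explicit constant $\rho^*$, and cannot when it is above (Theorems 6 and 8).
3. At every density, the possible log-odds curves are exactly the continuous nonnegative curves that start at zero (Proposition 10). In particular, they can contain any number of U shapes.

Several ingredients come from elsewhere. That progress under convex gradient flow decelerates is classical (Brézis, 1973; see Barzilai et al., 2025, for discrete steps). Ito and Dechant (2020) use Fisher information in time as a speed limit. Section 4 adapts the idea of building a convex function from prescribed supporting planes (Rockafellar, 1966; Taylor et al., 2017). The closest realization theorem appears to be that of Durand-Cartagena and Lemenant (2019), which concerns paths in weight space under an arbitrary convex function. Here the function must be a Max Ent loss, and only probabilities are observed. Finally, *thresholded* accuracy is known to jump in models with fixed features (e.g., Amir, 2026). The measures studied here are smooth functions of the weights.

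## 2 Learner, observations, and test design

There are $n$ candidates, and candidate $j$ has a vector $c_j\in\mathbb R^m$ of constraint scores. Under weights $w$ its harmony is $\langle w,c_j\rangle$, and its probability $p_j(w)$ is proportional to the exponential of its harmony. Given a training distribution $p^+$, the learner follows

$$\dot w=\eta\sum_j\bigl(p^+_j-p_j(w)\bigr)c_j .$$

This is the continuous-time batch learner of Moreton (2018). The experiment occupies the time interval $[0,1]$, and $p_t$ means $p(w_t)$. Rescaling scores and weights makes $\eta=1$, which we assume except when the scores are required to be binary.

Write $\mathrm{KL}(p\|p')=\sum_jp_j\log(p_j/p'_j)$. The learner does gradient descent on the convex function $f(w)=\mathrm{KL}(p^+\|p(w))$. Its *surprise* is $S=f(w_0)$, and its *gain* in log-likelihood is $G_t=S-f(w_t)$.

If the experimenter sorts the candidates into $K$ classes, the class totals of $p_t$ form the *class curve* $q_t$, and those of $p^+$ form $q^+$. We use two standard facts, with square roots taken coordinatewise. First, $\|\sqrt p-\sqrt{p'}\|^2\le \mathrm{KL}(p\|p')$. Second, passing to classes increases neither side.

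A *standard learner of density* $\rho$, where $\rho\in(0,1)$ is rational, has $w_0=0$ and is trained uniformly on $\rho n$ legal candidates. Its surprise is $\log(1/\rho)$. A 2AFC trial presents a legal candidate $i$ and an illegal candidate $j$, drawn independently and uniformly. This is the design of Moreton's simulations. Proportion correct and expected log-odds are

$$\pi=E\,\frac{p_i}{p_i+p_j},\qquad \lambda=E\log\frac{p_i}{p_j}.$$

A proportion-correct or log-odds curve is *attainable at density* $\rho$ if it is a uniform limit of such curves of standard learners of density $\rho$. The candidates, constraints and learning rate may vary along the sequence. The attainable curves are thus the ones that no measurement of finite precision can use to refute the model.

## 3 Changes in behavior are paid for in log-likelihood

For a continuous curve $\theta:[0,1]\to\mathbb R^K$, define

$$A_t(\theta)=\int_0^1\min(u,t)\,\|\dot\theta_u\|^2\,du,\qquad V_t(\theta)=\sup\sum_i\|\theta_{t_{i+1}}-\theta_{t_i}\|^2 .$$

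The supremum is over finite increasing sequences in $[0,t]$. We put $A_t=\infty$ for $t>0$ if $\theta$ is not locally absolutely continuous on $(0,1]$. The quantity $A_t$ measures *suddenness*, and is large when a change is both fast and late. The quantity $V_t$ measures *wandering*, regardless of speed.

**Proposition 1.** *For any learner, $G_t=\int_0^t\|\dot w\|^2$ is concave, and $G_t\ge 8A_t(\sqrt p)$. For all $s,t$,*

$$\mathrm{KL}(p_s\|p_t)=\langle\dot w_s,w_t-w_s\rangle-(G_t-G_s).\tag{1}$$

*For $s<t$ (with $s>0$ in the second bound),*

$$\|\sqrt{p_t}-\sqrt{p_s}\|^2\le2(G_t-G_s),\qquad \|\sqrt{p_t}-\sqrt{p_s}\|^2\le\Bigl(\frac ts-1\Bigr)\frac{G_s}{8}.\tag{2}$$

*Proof.* The formula for $G_t$ follows from $\dot w=-\nabla f$. Equation 1 is the exponential-family identity $\mathrm{KL}(p(w)\|p(w'))=f(w')-f(w)-\langle\nabla f(w),w'-w\rangle$. The Hessian of $f$ is the covariance matrix of the scores, so

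$$\frac d{dt}\|\dot w\|^2=-2\sum_jp_j\Bigl(\frac d{dt}\log p_j\Bigr)^2=-8\Bigl\|\frac d{dt}\sqrt p\Bigr\|^2 .$$

Thus the speed never increases, which is Moreton's Proposition 1, and

$$\frac{G_s}s\ \ge\ \|\dot w_s\|^2\ \ge\ 8\int_s^1\Bigl\|\frac d{du}\sqrt {p_u}\Bigr\|^2du .$$

Integrating the right-hand inequality over $s\in[0,t]$ gives $G_t\ge8A_t$. Cauchy–Schwarz gives the second bound in (2). For the first, (1) gives

$$\mathrm{KL}(p_t\|p_s)\le G_t-G_s+\|\dot w_t\|\int_s^t\|\dot w\|\le2(G_t-G_s).\qquad\square$$

## 4 Two inequalities determine which curves are possible

Equation 1 limits what can be seen at the level of classes, and so does the fact that the gain must come out of the surprise. We now show that there are no other limits.

A *clock* is a square-integrable function $v$ from $[0,1]$ to a real separable Hilbert space. It plays the part of the unobserved velocity $\dot w$. Its *cost* is $G^v_t=\int_0^t\|v\|^2$. With $y_t=\int_0^tv$, set

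$$D^v(s,t)=\langle v_s,y_t-y_s\rangle-(G_t^v-G_s^v).$$

The clock *covers* a function $B(s,t)$ if, for almost every $s$, we have $D^v(s,t)\ge B(s,t)$ for all $t$. Placing clocks in orthogonal spaces adds their costs and their functions $D$. A scalar clock that is nonnegative and nonincreasing has

$$D^v(s,t)=\int_{\min(s,t)}^{\max(s,t)}|v_s-v_u|\,v_u\,du.\tag{3}$$

**Theorem 2.** *Let $q_t$ be a continuous curve of strictly positive distributions on $K$ classes, let $q^+$ be a distribution on those classes, and let $S\ge0$. The following are equivalent.*

*(i) There is a sequence of learners whose class curves tend uniformly to $q$, whose class training frequencies tend to $q^+$, and whose surprises have upper limit at most $S$.*

*(ii) Some clock $v$ covers $\mathrm{KL}(q_s\|q_t)$ and satisfies $G^v_t\le S-\mathrm{KL}(q^+\|q_t)$ for all $t$.*

*The learners in (i) can be taken to have zero initial weights and binary constraints.*

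*Suppose further that some classes are designated legal, that their total mass under $q_0$ is a rational $\rho\in(0,1)$, that $q^+$ is $q_0$ conditioned on them, and that $S=\log(1/\rho)$. Then these learners can also be taken to be standard of density $\rho$. Their curves $\pi$ and $\lambda$ converge uniformly to the curves computed by giving a fraction $q_0(k)$ of the candidates the harmony $\log(q_t(k)/q_0(k))$, for each class $k$.*

*Proof that (i) implies (ii).* Along the sequence we have $\|w_t-w_s\|^2\le(S+o(1))|t-s|$ and $\|\dot w_t\|^2\le(S+o(1))/t$. By Arzelà–Ascoli, the kernels $\langle w_s-w_0,w_t-w_0\rangle$ converge uniformly along a subsequence. The limit is positive semidefinite, so it equals $\langle y_s,y_t\rangle$ for a continuous curve $y$ in a separable Hilbert space. This curve starts at $0$ and is locally Lipschitz on $(0,1]$. Let $v=\dot y$.

Along a further subsequence, the gains converge pointwise to a concave nondecreasing function $G$. By (1), each learner satisfies

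$$-\tfrac12\,\partial_s\|w_s-w_t\|^2\ge G_t-G_s+\mathrm{KL}(q_s\|q_t)$$

with its own gain and class curve. Integrate over an arbitrary interval of $s$, pass to the limit, and differentiate. For almost every $s$ this gives

$$\langle v_s,y_t-y_s\rangle\ge G_t-G_s+\mathrm{KL}(q_s\|q_t),$$

first for all rational $t>0$, and then for all $t>0$ by continuity. Dropping the last term and letting $t\to s$ from each side shows that $\dot G_s=\|v_s\|^2$ almost everywhere. Hence $G_t=G_{0+}+G_t^v$ for $t>0$, and $v$ covers $\mathrm{KL}(q_s\|q_t)$.

Each learner's gain is its surprise minus $\mathrm{KL}(p^+\|p_t)$. Passing to classes and to the limit gives the bound on the cost. Both conclusions extend to $t=0$ by continuity.

*Proof that (ii) implies (i) and the further claims.* The idea is to add a few rare candidates with extreme scores. They are almost never produced, but they steer the learner along the desired curve. Write $G=G^v$, and set

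$$h_t=\log(q_t/q_0),\qquad z_t=G_t-\langle q^+,h_t\rangle,\qquad S_0=S-\mathrm{KL}(q^+\|q_0).$$

The bound on the cost says that $z_t\le S_0$.

*Step 1: The learner.* Cut $[0,1]$ into $N$ equal intervals $I_i$. The step function $\bar v$ that averages $v$ over each interval tends to $v$ in $L^2$. Choose $s_i\in I_i$ at which the covering inequality holds and $\|v-\bar v\|^2$ is at most its average over $I_i$. The step function $\tilde v$ with values $v_{s_i}$ then satisfies $\|\tilde v-\bar v\|_{L^2}\to0$.

Let $\delta>0$ be small. Write the weight vector as $w=(y,\delta h,\delta z)$, where $y$ lies in the Hilbert space, $h\in\mathbb R^K$ and $z\in\mathbb R$. The target trajectory is $w^*_t=(y_t,\delta h_t,\delta z_t)$, which starts at $0$. Define affine functions

$$g_i(w)=z+\langle q^+,h\rangle-\langle q_{s_i},h-h_{s_i}\rangle-G_{s_i}-\langle v_{s_i},y-y_{s_i}\rangle .$$

On the target, $g_i(w_t^*)=\mathrm{KL}(q_{s_i}\|q_t)-D^v(s_i,t)\le0$. The candidates are of the following types.

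| Type | Total unnormalized mass | Training frequency |
|---|---|---|
| ordinary, class $k$ | $(1-\delta)\,q_0(k)\exp h(k)$ | $(1-\delta)q^+(k)$ |
| reserve, class $k$ | $\delta\,q_0(k)\exp\bigl(h(k)+(z-S_0)/\delta\bigr)$ | $\delta q^+(k)$ |
| guard $i$, in any class | $(\delta^3/N)\exp\bigl(\langle q_{s_i},h-h_{s_i}\rangle+g_i(w)/\delta\bigr)$ | $0$ |

Each mass is a positive constant times the exponential of a linear form in $w$. The constant gives the relative number of candidates of that type, and the linear form gives their scores. Training is uniform within types. For now we allow irrational constants, which does not affect Proposition 1. Only finitely many constraints are needed, since $y$ stays in the span of the $v_{s_i}$.

Let $Z(w)$ be the total mass and $P(w)$ the distribution over types. The learner starts at $0$ and descends

$$F(w)=\log Z(w)-\langle q^+,h\rangle-z .$$

Its surprise is $S+\log Z(0)$. On the target, $1-\delta\le Z\le1+\delta^3$. So the surprise tends to $S$ as $\delta\to0$, and

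$$F(w^*_t)\le\delta^3-G_t.\tag{4}$$

Let $r_i$ put probability $(1-\delta)q_{s_i}(k)$ on ordinary type $k$ and probability $\delta$ on guard $i$. Substituting the table into $\log Z=\mathrm{KL}(r_i\|P)+\sum r_i\log(\text{mass}/r_i)$ gives, for every $w$,

$$F(w)=\mathrm{KL}(r_i\|P(w))-G_{s_i}-\langle v_{s_i},y-y_{s_i}\rangle-\delta\log(N/\delta^2).\tag{5}$$

*Step 2: The learner tracks the target.* Let $\hat w$ interpolate $w^*$ linearly on each $I_i$. As $N\to\infty$, let $\delta\to0$ fast enough that $\delta\log(N/\delta^2)$, $\delta\max_i\|v_{s_i}\|$, and the path length of the last two components of $\hat w$ all tend to $0$. Then

$$\zeta_t=\Bigl\|\frac{d\hat w_t}{dt}-(\tilde v_t,0,0)\Bigr\|\quad\text{satisfies}\quad\int_0^1\zeta\to0 .$$

By convexity and (4), $F(\hat w_t)\le-G_t+o(1)$ uniformly in $t$. Let $w_t$ be the learner's actual trajectory, and let $e_t=w_t-\hat w_t$. For $t\in I_i$, convexity and (5) give

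$$\begin{aligned}\frac12\frac d{dt}\|e_t\|^2&\le F(\hat w_t)-F(w_t)-\Bigl\langle\frac{d\hat w_t}{dt},e_t\Bigr\rangle\\&\le-\mathrm{KL}(r_i\|P(w_t))+\zeta_t\|e_t\|+o(1)\,(1+\|\tilde v_t\|).\end{aligned}$$

Integrating from $e_0=0$ shows that $\sup_t\|e_t\|\to0$, and then that the time integral of the KL term tends to $0$.

Regard $q_t$ as a distribution on the ordinary types. We have shown that $\|\sqrt{P(w_t)}-\sqrt{q_t}\|\to0$ in mean square. By the second bound in (2), the convergence is uniform on $[t_0,1]$ for each $t_0>0$.

It remains to treat times near $0$. By (5), the learner's gain at time $t$ is at most $G_t+o(1)(1+\|\tilde v_t\|)$. Averaging over $[t_0,2t_0]$ shows that its gain at $t_0$ is at most $G_{2t_0}+o(1)$. By the first bound in (2), $\|\sqrt{P(w_t)}-\sqrt{P(0)}\|^2\le2G_{2t_0}+o(1)$ for $t\le t_0$. Since $P(0)\to q_0$ and $t_0$ is arbitrary, the convergence is uniform on $[0,1]$.

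*Step 3: The standard design.* Here $S_0=0$. Put the guards in an illegal class. Training is then uniform on the legal candidates, whose density is $\rho-O(\delta^3)$. Multiplying the constants of all illegal types by a common factor $1-O(\delta^3)$ makes the density exactly $\rho$. This changes (4) and (5) by $O(\delta^3)$ uniformly in $w$, so Step 2 still applies.

All but a fraction $O(\delta)$ of the test items are ordinary, so $\pi$ converges as claimed. As for $\lambda$, the ordinary and reserve candidates of class $k$ together have mean harmony $h(k)+z$, and $z$ cancels between the legal and illegal averages. The guards affect $\lambda$ by $O(\delta)$, because they are a fraction $O(\delta^3)$ of the candidates and all harmonies are $O(\delta^{-2})$. The differences $h(k)-h(k')$ converge uniformly because the ordinary probabilities do. Hence $\lambda$ converges as claimed.

For fixed $N$ and $\delta$, the trajectory depends continuously on the constants and training frequencies. So in either design we may make the constants rational, keeping the density and uniform training in the standard one. This gives a finite candidate set.

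*Step 4: Binary constraints.* Take any learner with zero initial weights. Replace each candidate by $L$ copies that share its training frequency equally. Choose $\varepsilon>0$ with $\varepsilon|c_j(i)|\le\frac12$ for all $i,j$. Replace constraint $i$ by $M$ binary constraints, on each of which each copy of $j$ independently scores $1$ with probability $\frac12+\varepsilon c_j(i)$. Set $\eta=1/(\varepsilon^2M)$.

Subtracting $\frac12$ from every score changes neither probabilities nor updates. The vector of harmonies then has velocity $\Sigma(p^+-p)$, where $\Sigma$ is $\eta$ times the Gram matrix of the scores (cf. Moreton et al., 2017). As $M\to\infty$, $\Sigma$ tends almost surely to the Gram matrix of the original scores plus a diagonal matrix with entries $m/(4\varepsilon^2)-\|c_j\|^2$.

While the harmonies are bounded, the diagonal part contributes $O(1/L)$ to each velocity. The rest of the vector field is Lipschitz in the maximum norm, uniformly in $L$. By Grönwall's inequality, taking $L$ and then $M$ large makes all harmonies uniformly close to the original ones. □

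## 5 The price of a curve is set by its suddenness and its wandering

Theorem 2 is exact, but it asks for a clock. This section supplies one. Write $W_t=A_t+V_t$. Then $\sqrt{W_t}$ is a seminorm, and composing a curve with an $L$-Lipschitz map multiplies it by at most $L$.

**Lemma 3.** *There is an absolute constant $C_0$ such that, whenever $W_1(\theta)<\infty$, some clock covers $\|\theta_t-\theta_s\|^2$ and has cost at most $C_0W_t(\theta)$ for all $t$.*

*Proof.* For $r>0$, consider the scalar clock that equals $2$ on $[0,r)$, $1$ on $[r,2r)$, and $0$ afterwards. Its cost is at most $5\min(r,t)$. By (3), its function $D$ is nonnegative, and for $s<r<t$ both $D(s,t)$ and $D(t,s)$ are at least $\min(r-s,t-r)$.

Given a measure $\nu$ on $(0,\infty)$, these clocks combine into one clock with values in $L^2(\nu)$, whose cost and $D$ are the $\nu$-integrals of theirs. It therefore suffices to find $\nu$ with

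$$\int_{(s,t)}\min(r-s,t-r)\,d\nu\ge\|\theta_t-\theta_s\|^2\quad(0<s<t),\qquad\int\min(r,t)\,d\nu\le CW_t .$$

(The covering inequality at the endpoint $0$ follows by continuity.) Extend $\theta$ to be constant after time $1$, and put

$$M(r)=\sup_{a<r<b\le4a}\frac{\|\theta_b-\theta_a\|}{b-a},\qquad d\nu=12M(r)^2\,dr+\frac6r\,dV_r .$$

If $t\le4s$, the first part of $\nu$ contributes at least $3\|\theta_t-\theta_s\|^2$. If $t>4s$, split $[s,t]$ at $2s$ and $t/2$. The first part of $\nu$ contributes at least three times the squared increment on each outer piece. On the middle piece $\min(r-s,t-r)\ge r/2$, so the second part contributes at least $3(V_{t/2}-V_{2s})\ge3\|\theta_{t/2}-\theta_{2s}\|^2$. Cauchy–Schwarz now gives the first requirement.

For the second, note that on $[2^j,2^{j+1}]$ the function $M$ is bounded by the Hardy–Littlewood maximal function of $\|\dot\theta\|$ restricted to $[2^{j-2},2^{j+3}]$. The weight $\min(r,t)$ varies by a factor of at most $32$ on the larger interval. The maximal operator is bounded on $L^2$, so summing over $j$ gives $\int\min(r,t)M^2\,dr\le CA_t$.

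Finally, $V_x\le2V_t+2(\int_t^x\|\dot\theta\|)^2$ for $x>t$. By Fubini's theorem and Hardy's inequality $\int_0^\infty(x^{-1}\int_0^xg)^2\,dx\le4\int_0^\infty g^2$,

$$\int\min(r,t)\frac{dV_r}r\le t\int_t^\infty\frac{V_x}{x^2}\,dx\le2V_t+8t\int_t^\infty\|\dot\theta\|^2\le2V_t+8A_t.\qquad\square$$

**Proposition 4.** *Let $R=\max_{s,t,k}q_s(k)/q_t(k)$. For the conditions of Theorem 2 to hold, it is necessary that*

$$\max\{8A_t(\sqrt q),\ \tfrac12V_t(\sqrt q)\}\le S-\mathrm{KL}(q^+\|q_t)\quad\text{for all }t,$$

*and sufficient that*

$$C_0(2+\log R)\bigl(A_t(\sqrt q)+V_t(\sqrt q)\bigr)\le S-\mathrm{KL}(q^+\|q_t)\quad\text{for all }t.$$

*Proof.* Necessity follows from Proposition 1, since $A_t$ and $V_t$ do not increase on passing to classes and are lower semicontinuous under uniform convergence. For sufficiency, use the inequality $x\log x-x+1\le(2+\log R)(\sqrt x-1)^2$ for $0\le x\le R$ (cf. Birgé and Massart, 1998). It gives $\mathrm{KL}(q_s\|q_t)\le(2+\log R)\|\sqrt{q_s}-\sqrt{q_t}\|^2$, and Lemma 3 applies. □

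For example, $N$ successive changes of size $\Delta$ in $\sqrt q$, all between times $s$ and $t$, require

$$S\ge\max\Bigl\{\frac{N\Delta^2}2,\ \frac{8N^2\Delta^2}{\log(t/s)}\Bigr\}.$$

Transfer can buy such changes by raising $S$. In Moreton's abrupt example, the initial weights $(6,-6,0,0)$ raise it from $0.69$ to $5.31$. But a sparse pattern raises $S$ too.

## 6 When the pattern is dense, a plateau at chance is permanent

Let $\tau(x)=\tanh(x/2)$. A harmony advantage of $x$ yields a correct response with probability $\frac12+\frac12\tau(x)$. Define

$$\kappa^*=\max_{x>0}\frac{x-2\tau(x)}{x(e^x-1)},\qquad\rho^*=\frac{\kappa^*}{1+\kappa^*}.\tag{6}$$

Numerically, the maximum is near $x=1.23$, with $\kappa^*\approx0.0452$ and $\rho^*\approx0.0433$. The only numerical fact about $\kappa^*$ used below is $1/\kappa^*<22.2$, which follows by evaluating (6) at $x=1.25$.

The next lemma says that legal forms can have a mean harmony advantage without an advantage in accuracy only if they differ considerably among themselves.

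**Lemma 5.** *If $X$ takes finitely many real values and $E\tau(X)\le0$, then $EX\le\kappa^*\operatorname{Cov}(X,e^X)$.*

*Proof.* The covariance is nonnegative, so assume $EX>0$. Let $\mu=E[\tau(X);X>0]$ and $\mu_-=E[-\tau(X);X<0]$. Then $0<\mu\le\mu_-$, and so $\mu\le\frac12$. Let $\tilde E$ denote expectation under the probability measure with density $\tau(X)1_{X>0}/\mu$.

For $x>0$ put $\gamma(x)=x/\tau(x)-2$. This function is increasing and is at most $\min(x,x^2/6)$. Since $x-2\tau(x)$ has the sign of $x$, and $e^x-1=\tau(x)(e^x+1)$,

$$EX\le\mu\tilde E\gamma(X),\qquad E(e^X-1)\le\mu\tilde E(e^X+1).$$

Increasing functions of $X$ are nonnegatively correlated, so $EX\cdot E(e^X-1)\le\mu^2\tilde E[\gamma(X)(e^X+1)]$.

For $x<0$ and $u=-\tau(x)$, we have $x(e^x-1)\ge4u^2/(1+u)$. By Cauchy–Schwarz and $\Pr(X<0)\le1-\mu$,

$$E[X(e^X-1);X<0]\ge\frac{4\mu_-^2}{\Pr(X<0)+\mu_-}\ge\frac{4\mu^2}{\Pr(X<0)+\mu}\ge4\mu^2 .$$

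Substituting these bounds into $\operatorname{Cov}(X,e^X)=E[X(e^X-1)]-EX\cdot E(e^X-1)$ gives

$$\operatorname{Cov}(X,e^X)-\frac{EX}{\kappa^*}\ge\mu\,\tilde E\Bigl[X(e^X+1)-\frac{\gamma(X)}{\kappa^*}+\mu\bigl(4-\gamma(X)(e^X+1)\bigr)\Bigr].$$

For a fixed value $x>0$ of $X$, the bracket is affine in $\mu$. It is therefore enough to show that it is nonnegative at $\mu=0$ and at $\mu=\frac12$. At $\mu=0$ this is the definition of $\kappa^*$. At $\mu=\frac12$, the bracket divided by $x$ is at least

$$(e^x+1)\Bigl(1-\frac{\gamma(x)}{2x}\Bigr)+\frac2x-22.2\,\frac{\gamma(x)}x .$$

For $x\ge4$ this exceeds $(e^4+1)/2-22.2>0$. For $x\le4$ it is at least $H(x)-3.7x$, where $H(x)=(e^x+1)(1-x/12)+2/x$ is convex on $(0,4]$. We have $H(1.8)>7.1$ and $3.93<H'(1.8)<3.94$. So the tangent to $H$ at $1.8$ lies above $3.7x$ for all $x>0$, and hence so does $H$ on $(0,4]$. □

**Theorem 6.** *For every $\rho>\rho^*$ there is a constant $C_\rho$ such that every standard learner of density $\rho$, whatever its constraints, satisfies*

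$$\bigl(\pi_t-\tfrac12\bigr)^2\le C_\rho\,\frac ts\,\max_{u\le s}\bigl(\pi_u-\tfrac12\bigr)\qquad(0<s\le t).$$

*In particular, a curve attainable at density $\rho$ that does not exceed chance on some initial interval stays exactly at chance throughout.*

*Proof.* Choose $u\in[0,s]$ to maximize $\|w_u\|$. Then $\langle\dot w_u,w_u\rangle\ge0$. By (1), and because the speed never increases,

$$G_s-G_u\le\langle\dot w_u,w_s-w_u\rangle\le\|\dot w_u\|\,\|w_u\|\le G_u .$$

Concavity then gives $G_t\le2(t/s)G_u$. The main task is to show that $G_u$ is at most a constant multiple of $2\pi_u-1$.

At time $u$, let $a=np_i$ and $b=np_j$ for the random legal and illegal test items. Put $\bar b=Eb$, $X=\log(a/\bar b)$ and $\bar x=EX$. Normalization gives $1/\bar b=1-\rho+\rho Ee^X$. Jensen's inequality in $b$ gives

$$2\pi_u-1=E\,\frac{a-b}{a+b}\ge E\tau(X).$$

Harmonies differ from log-probabilities by a constant, so

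$$0\le\langle\dot w_u,w_u\rangle=\bar x-\rho E[aX]-(1-\rho)E[b\log(b/\bar b)]\le\bar x-\rho\bar b\,E[Xe^X].$$

With $\kappa=\rho/(1-\rho)>\kappa^*$, this rearranges to

$$\bar x\ge\kappa\operatorname{Cov}(X,e^X).\tag{7}$$

Thus $\bar x\ge0$, so $\bar b\le1$ and $G_u=E\log a\le\bar x$.

If $E\tau(X)\le0$, then Lemma 5 and (7) force $X=0$. In that case $G_u=0\le2\pi_u-1$.

Otherwise choose $z>0$ with $E\tau(X-z)=0$. Lemma 5 gives $\bar x-z\le\kappa^*e^{-z}\operatorname{Cov}(X,e^X)$, so by (7),

$$z\ge(1-\kappa^*/\kappa)\,\bar x .$$

Let $Y=X-\bar x$. Again by (7),

$$E[Y^2;Y>0]\le E[Y(e^Y-1)]\le\bar xe^{-\bar x}/\kappa<9 .$$

Since $EY=0$, it follows that $E|Y|\le6$, and so $|Y|\le24$ with probability at least $\frac34$. Moreover $|\bar x-z|\le26$. If not, $\tau(X-z)$ would have constant sign and magnitude above $\tanh1>\frac13$ on that event, and could not have mean zero. Therefore $|X-z|\le50$ with probability at least $\frac34$, and

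$$2\pi_u-1\ge E[\tau(X)-\tau(X-z)]\ge\tfrac34\tau'(51)\min(z,1).$$

Since $G_u\le\min\{\bar x,\log(1/\rho)\}$, we obtain $G_u\le C(2\pi_u-1)$, with $C$ depending only on $\rho$.

Now define $a$ and $b$ at time $t$ instead. The squared distance from $(1,1)$ to the line spanned by $(\sqrt a,\sqrt b)$ is $(\sqrt a-\sqrt b)^2/(a+b)$. Hence

$$\Bigl(\frac{a-b}{a+b}\Bigr)^2\le\frac{2(\sqrt a-\sqrt b)^2}{a+b}\le2(\sqrt a-1)^2+2(\sqrt b-1)^2 .$$

Taking expectations and using (2),

$$\min(\rho,1-\rho)\,(2\pi_t-1)^2\le2\|\sqrt{p_t}-\sqrt{p_0}\|^2\le4G_t\le8(t/s)G_u.\qquad\square$$

The constant in this proof is far too large for practical use. When half of the candidates are legal, there is a bound that can be applied directly.

**Proposition 7.** *Every standard learner of density $\frac12$ satisfies*

$$(\pi_t-\pi_s)^2\le\frac18\Bigl(\frac ts+3\Bigr)\log2\pi_s\qquad(0<s\le t).$$

*Proof.* Define $a,b$ at each time as above, and let $\sigma=a/(a+b)$. Let $\omega=(a_s+b_s)/2$, so that $E\omega=1$, and let $g=\log2\pi_s$. By Jensen's inequality, $G_s=E\log(2\sigma_s\omega)\le g+E\log\omega$. Since $2(1-\sqrt\omega)_+^2\le\omega-1-\log\omega$, we get $E(1-\sqrt\omega)_+^2\le(g-G_s)/2$.

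Let $\phi$ be the angle between the vectors $(\sqrt a,\sqrt b)$ at times $s$ and $t$. Then $|\sigma_t-\sigma_s|\le\sin\phi$, and the squared distance between the two vectors is at least $2\omega\sin^2\phi$. By (2),

$$E[\omega(\sigma_t-\sigma_s)^2]\le\|\sqrt{p_t}-\sqrt{p_s}\|^2\le(t/s-1)G_s/8 .$$

Finally, $|\sigma_t-\sigma_s|\le\sqrt\omega\,|\sigma_t-\sigma_s|+(1-\sqrt\omega)_+$. Hence

$$|\pi_t-\pi_s|\le\sqrt{(t/s-1)G_s/8}+\sqrt{(g-G_s)/2},$$

and Cauchy–Schwarz finishes the proof. □

Thus a learner that is at most 55% correct after 20 units of training cannot be 95% correct after 200. This holds for every constraint set and learning rate, and needs no assumption about what happened before the first measurement.

## 7 When the pattern is sparse, abruptness needs no transfer

To apply Theorem 2 in the standard design, we choose class sizes $q_0(k)$ and continuous class harmonies $h_t(k)$ that start at zero. These define $q_t=q_0e^{h_t}/Z_t$, where $Z_t$ normalizes. Put $\beta(x,y)=e^y-e^x-e^x(y-x)$. The inequality $\log x\le x-1$ gives

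$$\mathrm{KL}(q_s\|q_t)\le\frac1{Z_s}\sum_kq_0(k)\,\beta(h_s(k),h_t(k)),\tag{8}$$

$$S-\mathrm{KL}(q^+\|q_t)\ge\langle q^+,h_t\rangle-(Z_t-1).\tag{9}$$

So it is enough to cover each term of (8) with its own clock, at a total cost no greater than the right side of (9).

**Theorem 8.** *For every rational $\rho\in(0,\rho^*)$ there is an $L>0$ such that every curve $\pi=\frac12+\frac12d$, where $d$ is $L$-Lipschitz and $d_0=0$, is attainable at density $\rho$ with binary constraints. In particular, performance can stay at chance and then rise, or fall below chance and then recover.*

*Proof.* The learner will master a small fraction of the legal forms, a few at a time, while slightly depressing the others. This leaves accuracy unchanged but earns log-likelihood, which pays for later changes.

Define

$$\Gamma(y)=y(1-\rho e^x)-2(1-\rho)\tau(y),$$

where $x>0$ attains the maximum in (6). Since $\rho<\rho^*$,

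$$\Gamma(x)=(1-\rho)(x-2\tau(x))-\rho x(e^x-1)>0 .$$

Below, $C$ denotes constants that depend only on $\rho$. Let $\xi$ solve $\dot\xi=e^x-e^\xi$ with $\xi(0)=0$. It increases to $x$, and both $x-\xi$ and $\dot\xi$ decay exponentially. For $j=1,\dots,N$ put

$$X_j(t)=\xi(2^jt),\qquad\psi_j(t)=\min(1,2^jt),\qquad\Psi(t)=\frac1N\sum_j\psi_j(t)\ \ge t .$$

Let $\varphi$, $L$ and $\varepsilon$ be small. Give the illegal candidates harmony $0$. For each $j$, give a fraction $\varphi/N$ of the legal candidates harmony $X_j$. Give the remaining legal candidates the harmony $Y$ defined by

$$(1-\varphi)\tau(Y)+\frac\varphi N\sum_j\tau(X_j)=d+\varepsilon\psi_N.\tag{10}$$

The resulting proportion correct is within $\varepsilon$ of the desired curve.

*The clocks.* The function $\xi$ is the gradient flow of $y\mapsto e^y-e^xy$. Hence the scalar clock $2^{j/2}\dot\xi(2^jt)$ has $D(s,t)=\beta(X_j(s),X_j(t))$, and its cost is $e^xX_j-(e^{X_j}-1)$. Multiply this clock by $\sqrt{\rho\varphi/N}$.

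For the remaining class, note that $W_t(X_j)$ and $W_t(\psi_j)$ are at most $C\psi_j(t)$, and that $W_t(d)\le2L^2t$. For small parameters, (10) makes $Y$ a bounded Lipschitz function of a linear combination of $d$, $\psi_N$ and the $\tau(X_j)$. The seminorm property and Cauchy–Schwarz give

$$Y_t^2\le W_t(Y)\le C\bigl(\varphi^2\Psi+L^2\Psi+\varepsilon^2\psi_N\bigr).$$

Since $\beta(Y_s,Y_t)\le C(Y_t-Y_s)^2$, Lemma 3 covers it at cost $CW_t(Y)$.

*The budget.* Let $g(y)=y-\rho(e^y-1)$. The right side of (9) is $\frac\varphi N\sum_jg(X_j)+(1-\varphi)g(Y)$. Subtract the costs of all the clocks, and use (10) together with $g(Y)=2(1-\rho)\tau(Y)+O(Y^2)$. What remains is at least

$$\frac\varphi N\sum_j\Gamma(X_j)+2(1-\rho)(d+\varepsilon\psi_N)-CW_t(Y).$$

We have $|\Gamma(\xi(u))-\Gamma(x)\min(1,u)|\le C\min(u,1/u)$. Summing over $u=2^jt$ gives $\sum_j|\Gamma(X_j)-\Gamma(x)\psi_j|\le C\psi_N$. So the remainder is at least

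$$\bigl(\Gamma(x)\varphi-C\varphi^2-2L-CL^2\bigr)\Psi+\bigl(2(1-\rho)\varepsilon-C\varepsilon^2-C/N\bigr)\psi_N .$$

Fix $\varphi$, and then $L$, so that the first coefficient is positive. For every small $\varepsilon$, the second is positive once $N$ is large. The clocks are then within budget.

It remains to check that the factor $1/Z_s$ in (8) is at most $1$. Averaging over the legal candidates, we have just shown that $Eg(h)\ge0$. Since $g(y)\le(1-\rho)y$, this implies $Eh\ge0$, and so $Z=1-\rho+\rho Ee^h\ge1$.

Theorem 2 now applies. Since $L$ does not depend on $\varepsilon$, letting $\varepsilon\to0$ completes the proof. □

The curves in Theorem 8 may have small amplitude. That restriction disappears as the pattern becomes sparser.

**Proposition 9.** *Let $\pi:[0,1]\to[\frac12,1]$ be continuous with $\pi_0=\frac12$, and let $\varepsilon>0$. At every sufficiently small rational density, some standard learner with binary constraints has a proportion-correct curve uniformly within $\varepsilon$ of $\pi$.*

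*Proof.* Approximate $\pi$ by $\frac12+\frac12\tau(\ell_t)$, where $\ell$ is Lipschitz, $\ell_0=0$, and $\ell_t\ge ct$ for some $c>0$. Give the legal candidates harmony $\ell$ and the illegal ones harmony $0$. Then $Z\ge1$, and Lemma 3 covers (8) at cost $C\rho t$, where $C$ depends only on $\ell$. For small $\rho$, the right side of (9) is at least $\ell_t/2\ge ct/2\ge C\rho t$. □

## 8 Log-odds curves can take any nonnegative shape

The threshold concerns proportion correct. Expected log-odds has no threshold, because a few extreme test items can dominate the average.

**Proposition 10.** *At any rational density $\rho\in(0,1)$, a continuous log-odds curve $\lambda$ is attainable if and only if $\lambda_0=0$ and $\lambda\ge0$. Binary constraints suffice.*

*Proof.* Every standard learner satisfies

$$(1-\rho)\lambda_t=\langle p^+-p_0,\log(p_t/p_0)\rangle=G_t+\mathrm{KL}(p_0\|p_t)\ge0 .$$

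For the converse, we may assume by approximation that $\lambda$ is $L$-Lipschitz and that $\lambda_t\ge ct$ for some $c>0$. Let $\psi_t=\min(1,t/\varepsilon)$. Give the legal candidates harmony $\varepsilon^{1/4}\psi$. Give a fraction $\varepsilon$ of the illegal ones harmony $Y=-\lambda/\varepsilon$, and the rest harmony $0$.

The log-odds curve is then $\lambda+\varepsilon^{1/4}\psi$. For small $\varepsilon$ we have $Z\ge\frac12$, and the right side of (9) is at least $\frac12(1-\rho)\varepsilon^{1/4}\psi_t$.

Lemma 3 covers the legal term of (8) at cost $O(\varepsilon^{1/2})\psi_t$. For the small illegal class, $|\frac d{du}e^{Y_u}|\le(L/\varepsilon)e^{-cu/\varepsilon}$, so

$$\varepsilon\beta(Y_s,Y_t)=\varepsilon\int_s^t(e^{Y_u}-e^{Y_s})\dot Y_u\,du\le\frac{L^2}c\int_{\min(s,t)}^{\max(s,t)}\bigl|e^{-cu/\varepsilon}-e^{-cs/\varepsilon}\bigr|\,du .$$

By (3), this is covered by the clock $v_u=\varepsilon^{1/4}+(L^2/c)\,\varepsilon^{-1/4}e^{-cu/\varepsilon}$, whose cost is also $O(\varepsilon^{1/2})\psi_t$. Multiplying the clocks by $\sqrt2$ accounts for the factor $1/Z_s$. For small $\varepsilon$ they are within budget, and Theorem 2 applies. □

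A curve uniformly close to one with several pronounced rises and falls has those rises and falls itself. So standard learners with any number of U shapes exist, which settles the point left open in Moreton's footnote 2.

There is no conflict with his Proposition 2. The approximating learners do improve fastest at time $0$, but the opening burst can be arbitrarily brief and arbitrarily low. The assumption in his footnote 5 is therefore indispensable for log-odds. By Theorem 6, it is unnecessary for proportion correct on dense patterns.

## 9 Discussion

Does a plateau followed by improvement disconfirm a gradient-ascent Max Ent learner that starts from zero weights? If more than about one candidate in 23 is legal, a sufficiently flat plateau at chance does, whatever the constraints. If fewer are legal, the plateau alone does not. More generally, sudden or repeated changes in response probabilities are paid for out of the initial surprise, which can come either from transfer or from a sparse pattern. Several questions remain.

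▷ The impossibility results hold for every constraint set, but the constructions use large, artificial ones. Where does the threshold lie for a natural family, such as the conjunctive constraints of Moreton et al. (2017)? By Theorem 6, it can be no higher than $\rho^*$.

▷ Does human abruptness depend on density? Proposition 7 offers a parameter-free test in balanced designs, and Proposition 9 shows that no such test of above-chance curves works at all densities. The comparison assumes that the experimenter knows the learner's candidate set.

▷ All of the results concern the continuous-time batch learner. The threshold comes from the interaction of the Max Ent update with the Luce choice rule. Do learners for Noisy Harmonic Grammar or Stochastic OT have thresholds of their own? If the values differ, a pattern of intermediate density could tell the theories apart.
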